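# Optimal Symmetric Policies for Remote Estimation over Use-Dependent Packet-Drop Channels Can Need Arbitrarily Many Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider remote estimation of a scalar Gauss–Markov process over a link whose drop probability is set by a finite state machine that reacts to transmission attempts. Ward and Martins (2016) showed that a threshold policy is optimal among symmetric policies when drops are rare. They suggested that, for their workload and battery machines, this holds for all drop probabilities. We show that, under mean squared error, the number of channel states does not bound the number of thresholds needed. On every saturating workload counter with at least three states, a horizon of $N\ge6$ steps can require $\lfloor N/2\rfloor-1$ thresholds. This example has a small plant gain and drop probabilities that are close to one and increase with workload. For each gain of modulus above one, a fixed five-state channel requires $N/2-O(1)$ thresholds. The battery machine can require two, for large gains and drop probabilities that increase with charge. Finally, when all even distortions that are nondecreasing in the size of the error and grow at most quadratically are allowed, we determine exactly which machines guarantee an optimal threshold policy. On every other machine, two steps can require infinitely many thresholds.

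## 1. Introduction

A sensor that attempts a transmission may drain a battery or tire a human operator, and so change the reliability of later attempts. Ward and Martins (2016) model this with a *use-dependent packet-drop channel*, in which the attempts drive a finite state machine (FSM) whose state fixes the probability of a drop.

Their second structural result states that the best symmetric policy is a threshold policy if all drop probabilities are small enough. They ask for which channel dynamics this hypothesis can be weakened. Their simulations of a battery and of an operator's workload produced threshold policies for every choice of drop probabilities tested, and they suggest that these two machines need no hypothesis. This paper shows how far such an extension can go.

### 1.1 Outline of the main results

All results concern symmetric policies. The cost is mean squared error, except in Section 3.4.

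The first result treats a workload counter that rises with each attempt and falls with each silence. With three or more states, it can require a number of thresholds proportional to the horizon (Theorem 1). The drop probabilities increase with workload and are close to one, and the gain is small. Both are chosen after the horizon.

In the second result, the gain is any $a$ with $|a|>1$, and the channel is fixed before the horizon. It has five states, attempts never improve it, and the number of thresholds still grows at least linearly (Theorem 2).

The third result is a dichotomy for general distortions (Theorem 3). Suppose that, in every state, silence either leaves the state unchanged or moves it as an attempt would. Then threshold policies are optimal for all drop probabilities. On any other machine, some distortion and some drop probabilities require infinitely many thresholds.

Section 2 states the problem and Section 3 proves these results. Section 4 returns to the two applications and gives a counterexample for the battery at large gains (Theorem 4). The Appendix proves an auxiliary limit.

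### 1.2 Related Literature

Lipsa and Martins (2009, 2011) prove that threshold policies are optimal when attempts have a fixed price, with and without independent drops. Nayyar et al. (2013) treat an energy harvesting sensor with a lossless link. Chakravorty and Mahajan (2020) and Dutta and Singh (2023) obtain threshold results for Markov channels whose state evolves independently of the sensor's decisions.

Wang et al. (2021) study the scheduling of local Kalman estimates over a two-state link whose transitions depend on usage. Jog et al. (2019) survey utilization-dependent models. We know of no earlier counterexample for the two machines above, and of no earlier classification of machines.

We use the model and dynamic program of Ward and Martins (2016), and their lemma that Gaussian averaging preserves monotonicity. Lemma 2 is an interchange argument of the kind familiar in scheduling. The Appendix uses an observation of Odoni (1969) on value iteration.

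## 2. Problem Formulation

### 2.1 Notation

The variable $W$ is standard Gaussian. For the plant gain $a$, put
$$b=a^2,\qquad L_n=1+b+\dots+b^{n-1},\qquad (Pf)(e)=E[f(ae+W)].$$
The operator $P$ always acts on the error argument. We write $f^+=\max(f,0)$ and $f^-=\max(-f,0)$.

### 2.2 Problem Formulation

The plant is $X_{t+1}=aX_t+W_t$, with $X_0$ known and independent standard Gaussian noise. Other noise variances follow by scaling.

**Definition 1.** A *machine* is a finite set of states in which each state $q$ has a successor $q^0$ after silence and a successor $q^1$ after an attempt. A *channel* is a machine with drop probabilities $p_q\in[0,1]$. Given the past, an attempt in state $q$ is lost with probability $p_q$.

The initial state is known, and the sensor learns the outcome of each attempt. Under a symmetric policy, the optimal estimate is $\hat X_t=X_t$ after a reception and $\hat X_t=a\hat X_{t-1}$ otherwise (Ward and Martins, 2016). We use this estimator throughout.

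**Problem 1.** Minimize $\sum_{t=1}^N E[d(X_t-\hat X_t)]$ over symmetric transmission policies.

Outside Section 3.4, $d(e)=e^2$. Let $e=X_t-a\hat X_{t-1}$ be the error before the decision, and let $n$ count the remaining steps. The dynamic program is $V_0=0$ and
$$
\begin{aligned}
G_n(e,q)&=d(e)+PV_{n-1}(e,q),\\
C^0_n(e,q)&=G_n(e,q^0),\\
C^1_n(e,q)&=p_qG_n(e,q^1)+(1-p_q)G_n(0,q^1),\\
V_n&=\min\{C_n^0,C_n^1\}.
\end{aligned}\tag{1}
$$
The recursion printed by Ward and Martins has an additional terminal term. We follow the cost in their problem statement.

Put $\Delta_n=C_n^0-C_n^1$. An attempt is strictly better where $\Delta_n>0$, and silence is strictly better where $\Delta_n<0$.

## 3. Structural results

### 3.1 Definitions

**Definition 2.** A *threshold policy* is silent for $|e|<\tau$ and attempts for $|e|>\tau$, where $\tau\in[0,\infty]$ depends on the time and the channel state.

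**Definition 3.** Problem 1 with initial state $q$ *requires $r$ thresholds* if $\Delta_N(\cdot,q)$ has alternating strict signs on $r+1$ successive disjoint subintervals of $(0,\infty)$, each of positive length.

The first error has a positive density, so every optimal policy follows these signs almost everywhere. For $d(e)=e^2$, the function $\Delta_N$ is continuous in $e$ and in the drop probabilities. It then suffices to find alternating signs at $r+1$ points, and these signs survive small changes of the probabilities.

**Definition 4.** A channel is *degrading* if replacing a past silence by an attempt never lowers the current drop probability.

**Definition 5.** The *counter* on $\{0,\dots,m\}$ has $q^0=\max(q-1,0)$ and $q^1=\min(q+1,m)$.

A counter with $p_0\le\dots\le p_m$ is degrading.

### 3.2 Workload counters can require arbitrarily many thresholds

**Theorem 1.** *Let $m\ge2$ and $N\ge6$. For every sufficiently small $|a|>0$, there are probabilities $0<p_0<\dots<p_m<1$ such that the counter, started in state $m$, requires $\lfloor N/2\rfloor-1$ thresholds under mean squared error.*

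The construction uses parity. While the error is large, the sensor alternates between states $m$ and $m-1$. When the error has decayed to the noise level, the sensor prefers to be in state $m-1$. An attempt in state $m$ shifts the alternation by one step. Whether this helps depends on the parity of the decay time, which is about $\log|e|/\log(1/|a|)$.

Three lemmas prepare the proof. Put $K=\lfloor N/2\rfloor$ and $p_q=1-\varepsilon\mu_q$, where
$$\mu_0=\dots=\mu_{m-2}=10,\qquad \mu_{m-1}=1,\qquad \mu_m=\theta:=\frac{b+b^K}{1+b}.\tag{2}$$
Define $\Gamma_0=0$ and
$$\Gamma_n(e,q)=\max\{P\Gamma_{n-1}(e,q^0),\ \mu_qL_ne^2+P\Gamma_{n-1}(e,q^1)\}.\tag{3}$$
Write $x_n=\Gamma_n(\cdot,m)$ and $y_n=\Gamma_n(\cdot,m-1)$. Let $\varphi_n$ be the second entry of the maximum minus the first, at $q=m$. Let $\chi_n$ be the same difference at $q=m-1$.

For $b\le1/2$ and $n\le N$, all these functions are bounded in absolute value by $C(1+e^2)$, where $C$ depends only on $N$.

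**Lemma 1.** *For fixed $a$ and $e$, $\Delta_N(e,m)/\varepsilon\to\varphi_N(e)$ as $\varepsilon\downarrow0$.*

*Proof.* The cost of never transmitting is $\bar V_n(e)=L_ne^2+\sum_{j=1}^{n-1}L_j$. We show by induction that
$$V_n=\bar V_n-\varepsilon\Gamma_n+O(\varepsilon^2(1+e^2)).$$
The claim for $n-1$ gives $G_n=\bar V_n-\varepsilon P\Gamma_{n-1}+O(\varepsilon^2(1+e^2))$, which is the expansion of $C_n^0$. Also,
$$
\begin{aligned}
C_n^1(e,q)&=G_n(e,q^1)-\varepsilon\mu_q\,[G_n(e,q^1)-G_n(0,q^1)]\\
&=\bar V_n(e)-\varepsilon[\mu_qL_ne^2+P\Gamma_{n-1}(e,q^1)]+O(\varepsilon^2(1+e^2)).
\end{aligned}
$$
Taking the minimum completes the induction. Taking the difference proves the lemma. ∎

The next lemma compares the decision sequences $101$ and $011$. Both lead from state $m$ back to state $m$.

**Lemma 2.** *For $3\le n\le N$,*
$$\varphi_n=\lambda_n+P\varphi_{n-1}^+-P^2\varphi_{n-2}^-+P^2\chi_{n-2}^--P\chi_{n-1}^-,\tag{4}$$
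*where, as $b\to0$,*
$$\lambda_n(e)=b^K\Big(e^2-\frac1{1-b}\Big)+O\big(b^{n-2}(1+e^2)\big).\tag{5}$$

*Proof.* From (3),
$$
\begin{aligned}
\varphi_n&=\theta L_ne^2+P(x_{n-1}-y_{n-1}),\\
x_n&=Py_{n-1}+\varphi_n^+=\theta L_ne^2+Px_{n-1}+\varphi_n^-,\\
y_n&=L_ne^2+Px_{n-1}+\chi_n^-.
\end{aligned}\tag{6}
$$
Applying these identities twice gives
$$
\begin{aligned}
x_{n-1}&=L_{n-2}(be^2+1)+P^2x_{n-3}+P\chi^-_{n-2}+\varphi^+_{n-1},\\
y_{n-1}&=L_{n-1}e^2+\theta L_{n-2}(be^2+1)+P^2x_{n-3}+P\varphi^-_{n-2}+\chi^-_{n-1}.
\end{aligned}
$$
Substitute into the first line of (6). The terms in $x_{n-3}$ cancel, and (4) follows with
$$\lambda_n=\theta L_ne^2+(1-\theta)L_{n-2}(b^2e^2+b+1)-L_{n-1}(be^2+1).$$
Each $L_j$ here equals $1/(1-b)+O(b^{n-2})$. By (2),
$$\theta+(1-\theta)b^2-b=b^K(1-b),\qquad (1-\theta)(1+b)-1=-b^K.$$
This gives (5). ∎

**Lemma 3.** *For each $3\le j\le N$ there is a constant $g_j>2$ with the following property. If $a\to0$ and $e=e(a)$ satisfies $ae\to0$, then $P(y_j-x_j)(e)\to g_j$.*

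The proof is in the Appendix.

*Proof of Theorem 1.* Fix $m$ and $N$, and let $a\to0$. For $1\le k\le K$, define
$$f_k=\varphi_{N-K+k},\qquad I_k=\Big\{e:\ \big|\,|e|\,|a|^{k-1/2}-1\big|\le\frac1{k+1}\Big\}.$$
On $I_k$, $e^2$ has order $b^{1/2-k}$. Call a quantity *negligible* if it is $O(b^r)$ for every $r$. Every estimate below is uniform on the set $I_k$ concerned.

*Step 1: localization.* Let $k\ge2$ and $e\in I_k$. Then $ae+W\in I_{k-1}$ unless
$$|W|>\frac{|a|^{-1/2}}{k(k+1)},$$
an event of negligible probability. Suppose that $|f|\le C(1+e^2)$. By the Cauchy–Schwarz inequality, the values of $f$ outside $I_{k-1}$ make a negligible contribution to $Pf$ on $I_k$. For $k\ge3$, the same holds for $P^2f$ and $I_{k-2}$.

Moreover, $\chi_n(e)\ge e^2-C(2+be^2)$. Hence $\chi_n>0$ on every $I_k$ for small $b$.

*Step 2: the first two scales.* Put $g=g_{N-K}>2$. On $I_1$, both $ae$ and $\theta e^2$ tend to zero. By (6) and Lemma 3,
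$$f_1\to-g\quad\text{on }I_1.$$
Thus $f_1^+$ and $\chi^-_{N-K+1}$ vanish on $I_1$ for small $b$. With $n=N-K+2$, equation (6) shows that on $I_2$, up to a negligible term,
$$f_2=(\theta L_n-bL_{n-1})e^2-L_{n-1}+P^2(y_{n-2}-x_{n-2}).$$
The first term is $O(b^2\cdot b^{-3/2})$. The last tends to $g$, by Step 1 and Lemma 3. Therefore
$$f_2\to g-1>0\quad\text{on }I_2.$$

*Step 3: alternation.* Let $3\le k\le K$ and $n=N-K+k$, so that $n-2\ge K+1$. By (5), on $I_k$ we have $\lambda_n\to0$, and $\lambda_n\ge b^K$ for small $b$. By Step 1, equation (4) becomes
$$f_k=\lambda_n+Pf_{k-1}^+-P^2f_{k-2}^-+\text{negligible}\qquad\text{on }I_k.\tag{7}$$
For $k=3$ this gives $f_3\to(g-1)-g=-1$. We continue by induction.

- Let $k\ge4$ be even. Then $f_{k-1}<0$ on $I_{k-1}$ and $f_{k-2}>0$ on $I_{k-2}$. Both averaged terms in (7) are negligible. So $f_k\to0$ on $I_k$, and $f_k\ge b^K/2>0$ there for small $b$.
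- Let $k\ge5$ be odd. Then $f_{k-1}\to0$ on $I_{k-1}$ and $f_{k-2}\to-1$ on $I_{k-2}$. So $f_k\to-1$ on $I_k$.

*Step 4: a common horizon.* Steps 2 and 3 used the offset $N-K$ only through the inequality $N-K\ge K\ge3$. They apply unchanged to the sequence $f_i=\varphi_{j+i}$ for any offset $j\ge K$, as long as $i\le K$ and $j+i\le N$. For each $k\le K$, take $j=N-k\ge K$. It follows that, for all sufficiently small $|a|>0$,
$$(-1)^k\varphi_N>0\quad\text{on }I_k,\qquad k=1,\dots,K.$$

Fix such an $a$. The increasing points $|a|^{1/2-k}\in I_k$ give $K$ alternating signs. By Lemma 1, $\Delta_N(\cdot,m)$ has the same signs at these points for small $\varepsilon$. The probabilities $1-\varepsilon\mu_q$ are nondecreasing and lie in $(0,1)$. A small perturbation makes them strictly increasing and preserves the signs. ∎

### 3.3 A fixed channel requires arbitrarily many thresholds when the plant is unstable

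In Theorem 1, the parameters depend on the horizon. For unstable plants this can be avoided. Consider the following channel.

| state | start | any | odd | even | dead |
|---|---|---|---|---|---|
| drop probability | $p$ | 0 | 0 | 1 | 1 |
| after silence | any | any | even | odd | dead |
| after an attempt | odd | dead | dead | dead | dead |

Number the steps $0,\dots,N-1$. After step $0$, the sensor has one further useful attempt. If it was silent at step $0$, that attempt succeeds at any step. Otherwise it succeeds only at odd steps. The channel is therefore degrading.

**Theorem 2.** *Let $|a|>1$ and $2/(b+b^{-1})<p<1$. There is a constant $c=c(a,p)$ such that, for every $N$, this channel with initial state "start" requires at least $N/2-c$ thresholds under mean squared error.*

For example, the theorem applies to $a=1.1$ and $p=0.99$.

*Proof.* Let $\xi_0=e$ and $\xi_t=a\xi_{t-1}+W_t$. For $\mathbb T\subseteq\{1,\dots,N-1\}$, put
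$$F_{\mathbb T}(e)=\min_T E\Big[\sum_{t<T}\xi_t^2+h_T\Big],\qquad h_T=\sum_{j=1}^{N-1-T}L_j=\frac{b^{N-T}}{(b-1)^2}+O(N).$$
The minimum is over stopping times with values in $\mathbb T\cup\{N\}$, where $T=N$ means no reception. Then
$$\Delta_N(e,\text{start})=F_{\rm all}(e)-pF_{\rm odd}(e)-(1-p)F_{\rm odd}(0).$$

Define $e_k>0$ and $S_k$ by
$$e_k^2=\frac{b^{N-2k}}{b-1},\qquad S_k=\frac{b^{N-k}}{(b-1)^2}.$$
Let $\min(k,N-2k)\to\infty$. Then $e_k\to\infty$ and $N=o(S_k)$. We claim that, for both choices of $\mathbb T$,
$$F_{\mathbb T}(e_k)/S_k=\min_{T\in\mathbb T}\,(b^{T-k}+b^{k-T})+o(1).\tag{8}$$

For the upper bound, use a deterministic $T\in\{k,k+1\}$ and the estimate $E[\xi_t^2]\le b^t(e_k^2+1/(b-1))$.

For the lower bound, put
$$\Omega=\sum_{j\ge1}|a|^{-j}|W_j|,\qquad \rho=\big((1-\Omega/e_k)^+\big)^2.$$
Since $\Omega$ is finite almost surely, $E[\rho]\to1$. On every sample path, $0\le\rho\le1$ and $\xi_t^2\ge\rho b^te_k^2$. For every value of $T$, the realized cost is thus at least
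$$\rho S_k(b^{T-k}+b^{k-T})-S_kb^{-k}-O(N).$$
Minimizing over $T$ and taking expectations proves (8).

An odd $T$ near $N/2$ gives $F_{\rm odd}(0)=O(b^{N/2})=o(S_k)$. Hence
$$
\frac{\Delta_N(e_k,\text{start})}{S_k}=o(1)+
\begin{cases}2-2p,&k\text{ odd},\\ 2-p(b+b^{-1}),&k\text{ even}.\end{cases}
$$
The first constant is positive and the second is negative. So, for some $k_0=k_0(a,p)$, the signs alternate over $k_0\le k\le N/2-k_0$. ∎

### 3.4 The machines that guarantee threshold policies for every distortion

A *distortion* is an even function $d$ that is nondecreasing in $|e|$, vanishes at zero and grows at most quadratically.

**Theorem 3.** *Fix a machine.*

1. *Suppose that $q^0\in\{q,q^1\}$ for every state $q$. Then a threshold policy solves Problem 1 for every gain, horizon, distortion and choice of drop probabilities.*
2. *Suppose that $q^0\notin\{q,q^1\}$ for some state $q$. Then, for every $a\ne0$, there are a distortion and drop probabilities for which Problem 1, with $N=2$ and initial state $q$, requires infinitely many thresholds.*

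*Proof of part 1.* Let $\mathcal S$ be the set of even functions that are nondecreasing in $|e|$ and grow at most quadratically. It contains the constants. It is closed under sums, nonnegative multiples, minima and maxima. It is also closed under $P$ (Ward and Martins, 2016, Appendix). By (1), $V_n$ and $G_n$ belong to $\mathcal S$.

Suppress the argument $e$ and put $\Psi_n(q)=G_n(q)-C_n^1(q)$. We prove by induction that $\Psi_n(q)\in\mathcal S$ for all $q$. Initially, $\Psi_1(q)=(1-p_q)d$.

Assume the claim for $n$. There are two kinds of state.

- If $q^0=q$, then $\Delta_n(q)=\Psi_n(q)$. Thus $V_n(q)-C_n^1(q)=\min(\Psi_n(q),0)$ and $G_n(q)-V_n(q)=\max(\Psi_n(q),0)$.
- If $q^0=q^1$, then $\Delta_n(e,q)=(1-p_q)[G_n(e,q^1)-G_n(0,q^1)]\ge0$. Thus $V_n(q)-C_n^1(q)=0$ and $G_n(q)-V_n(q)=\Psi_n(q)$.

In both cases, $\Delta_n$, $V_n-C_n^1$ and $G_n-V_n$ lie in $\mathcal S$. Up to an additive constant,
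$$\Psi_{n+1}(q)=(1-p_q)d+P\big[V_n(q)-C_n^1(q)\big]+p_qP\big[G_n(q^1)-V_n(q^1)\big],$$
which lies in $\mathcal S$. This completes the induction. Every $\Delta_n$ is therefore nondecreasing in $|e|$, and a threshold policy is optimal.

*Proof of part 2.* Give state $q^0$ drop probability $0$, and give every other state drop probability $p\in(0,1)$. Since $V_1(e,q')=p_{q'}d(e)$,
$$\Delta_2(e,q)=(1-p)d(e)-p^2Pd(e)-p(1-p)Pd(0).\tag{9}$$
Take $\Lambda>\max(2,b,1/b)$. Set $d(e)=0$ for $|e|<1$, and $d(e)=4^j$ for $\Lambda^j\le|e|<\Lambda^{j+1}$, $j\ge0$. Then $d(e)\le e^2$.

Along $e=\Lambda^{j+1/2}$, the ratio $Pd(e)/d(e)$ tends to $1$. Along a second sequence it has a different limit:

- If $|a|<1$, it tends to $1/4$ along $e=\Lambda^j$.
- If $|a|=1$, it tends to $5/8$ along $e=\Lambda^j$.
- If $|a|>1$, it tends to $4$ along $e=\Lambda^j|a|^{-1/2}$.

Choose $p$ so that $(1-p)/p^2$ lies strictly between the two limits. Since $d(e)\to\infty$, expression (9) eventually has opposite strict signs along the two sequences. It is right-continuous on $(0,\infty)$, so each sign persists on an interval. ∎

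Part 1 removes the small-drop hypothesis of Ward and Martins for a class of channels. The class includes channels that wear with the number of attempts, and channels that must recharge for a fixed time after each attempt.

**Remark 1.** The same condition is exact for mean squared error in the plane, with two independent coordinates sent in one packet. The proof of part 1 applies to functions that are even and nondecreasing in each $|e_i|$. It gives an optimal policy under which enlarging either error never turns an attempt into silence. If the condition fails, take gains $(0,1)$ and $p=3/4$. Then (9) equals $e_1^2/4-5e_2^2/16$ minus a constant, and no optimal policy has this property.

## 4. Applications

### 4.1 Energy harvesting channel

The battery of Ward and Martins has states $0,\dots,4$, with $q^0=\min(q+1,4)$, and $q^1=q-2$ for $q\ge2$. Attempts are unavailable in states $0$ and $1$. We encode this by setting $q^1=q^0$ and $p_q=1$ there.

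**Theorem 4.** *Let $(p_2,p_3,p_4)=(0,a^{-4},1)$ and $N=7$, and start with a full battery. For all sufficiently large $|a|$, the mean squared error problem requires two thresholds. More precisely, for $e\ne0$,*
$$\lim_{|a|\to\infty}\frac{\Delta_7(e,4)}{b}=\max\{1-\beta-e^2,\ e^2-1\},\qquad \beta=E[\min(1,2W^2)]\in(0,1).$$

In the limit, the sensor attempts for small and for large errors. It is silent when $1-\beta<e^2<1$.

*Proof.* Write $H_n$, $Y_n$ and $U_n$ for $V_n$ in states $2$, $3$ and $4$. Let $|a|\to\infty$. In the limits below, $x$ may vary with $a$, provided that it converges to a nonzero number.

An attempt in state $2$ has a cost $A_n$ that does not depend on the error. We have $A_2=1$ and
$$A_n=2+b+P^3H_{n-3}(0)\quad(n\ge3),\qquad \min(A_n,e^2)\le H_n(e)\le A_n.\tag{10}$$
Hence $A_3/b\to1$ and $A_5/b\to1$. Three steps from zero, the error has variance $1+b+b^2$, so its square exceeds $A_3$ with probability tending to one. It follows that $A_6/b\to2$.

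In state $3$, for $n\in\{2,5\}$, silence costs at least $e^2$. Since $H_{n-2}=O(b)$, an attempt costs
$$b^{-2}(1+b)e^2+P^2H_{n-2}(0)+O(1).$$
At $e=a^2x+W$, the attempt is eventually cheaper for each value of $W$. Its cost divided by $b$ is $O(1+x^2+W^2)$. Dominated convergence gives
$$PY_n(ax)/b=x^2+P^2H_{n-2}(0)/b+o(1).$$
Consequently,
$$H_{n+1}(ax)/b=\min\{A_{n+1}/b,\ 2x^2+P^2H_{n-2}(0)/b\}+o(1).$$
For $n=2$, this gives $H_3(ax)/b=\min(1,2x^2)+o(1)$. Bounded convergence then gives $P^2H_3(0)/b\to\beta$. For $n=5$, we obtain
$$H_6(ax)/b=\min(2,\,2x^2+\beta)+o(1).\tag{11}$$

Since $p_4=1$, we have $U_6(e)=e^2+\min\{PU_5(e),PH_5(e)\}$ and $U_5(e)\ge e^2$. Thus $PU_5(ax)\ge b^2x^2$, whereas $PH_5(ax)/b\to1$ by (10). Hence
$$U_6(ax)/b=x^2+1+o(1).\tag{12}$$

Finally, $\Delta_7(e,4)=E[(U_6-H_6)(ae+W)]$. Apply (11) and (12) with $x=e+W/a$. The bounds $H_6\le A_6$ and $U_6(e)\le e^2+A_5$ justify dominated convergence. The limit is $e^2+1-\min(2,2e^2+\beta)$, as claimed. ∎

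### 4.2 Operator task shedding

In the operator application, the silent set is drawn on a display, and a disconnected set may mislead the operator. We take the five-state workload chain of Ward and Martins to be the counter with $m=4$. By Theorem 1, the optimal symmetric display can have arbitrarily many components, even if the operator ignores requests more often as workload rises.

**Example.** If the drop probabilities need not be ordered, threshold policies already fail at the values $a=1.1$ and $N=20$ used in their simulations. Take $(p_0,\dots,p_4)=(1,0,1,1,0)$ and start in state $2$. Since $V_n(e,4)=0$ and $V_n(e,3)=e^2$,
$$\Delta_N(e,2)=PV_{N-1}(e,1)-be^2-1.$$

An attempt in state $1$ always succeeds, so $V_{N-1}(\cdot,1)$ is bounded. Therefore $\Delta_N(e,2)<0$ for large $|e|$.

On the other hand, at least two of the three states following state $1$ have drop probability one. Each such visit has conditional expected cost at least one. Thus $V_{N-1}(\cdot,1)\ge2$, and $\Delta_N(0,2)\ge1$.

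Every optimal policy therefore attempts for small errors and is silent for large ones. The argument holds for all $a\neq0$ and $N\ge5$.

## 5. Conclusion

The small-drop hypothesis cannot be removed for the battery or for the workload counter. Under mean squared error, the number of thresholds is unbounded even among three-state channels that attempts never improve. When general distortions are allowed, threshold policies are guaranteed exactly on the machines with $q^0\in\{q,q^1\}$ in every state.

These results concern the form of optimal policies and do not measure the cost of using a single threshold. For scalar mean squared error alone, we have not classified all machines. In particular, we have not settled general two-state machines, or the battery with drop probabilities that decrease with charge.

## Appendix A. The White-Noise Limit

*Proof of Lemma 3.* Set $\mu_m=0$, which is its limit in (2). Define $M_0=0$ and
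$$M_j(q)=E\big[\max\{M_{j-1}(q^0),\ \mu_qW^2+M_{j-1}(q^1)\}\big].\tag{13}$$

If $a\to0$ and $ae\to0$, then $ae+W\to W$ and $a(ae+W)\to0$. Induction in (3), with dominated convergence, gives $P\Gamma_j(e,q)\to M_j(q)$. The limit in Lemma 3 is therefore
$$g_j=M_j(m-1)-M_j(m).$$

The recursion (13) preserves order and commutes with the addition of a constant. As in Odoni (1969), it follows that
$$\delta_j=\min_q\,[M_j(q)-M_{j-1}(q)]$$
is nondecreasing in $j$. Also, $\delta_1=0$, so $M_j$ is nondecreasing in $j$. Since $\mu_m=0$, induction now gives $M_j(m)=M_{j-1}(m-1)$. Hence $g_j\ge\delta_j\ge\delta_3$ for $j\ge3$.

To bound $\delta_3$, let $\tilde M_j$ solve (13) with $\mu=(1,\dots,1,0,0)$. Comparing the rewards step by step gives
$$10\tilde M_j\le M_j\le10\tilde M_j+j.$$
Put $\gamma=E[\max(1,W^2)]=1+\sqrt{2/\pi}\,\exp(-1/2)$, which lies between $1.48$ and $1.49$. Direct evaluation gives the following table, whose first range of states is empty when $m=2$.

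| $q$ | $0,\dots,m-3$ | $m-2$ | $m-1$ | $m$ |
|---|---|---|---|---|
| $\tilde M_1$ | $1$ | $1$ | $0$ | $0$ |
| $\tilde M_2$ | $2$ | $\gamma$ | $1$ | $0$ |
| lower bound on $\tilde M_3$ | $1+\gamma$ | $2$ | $\gamma$ | $1$ |

Thus $\tilde M_3-\tilde M_2>0.48$ in every state, and $\delta_3>10(0.48)-2>2$. ∎
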